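# A Planar Proof of Constrained Optimality for First Passage Criteria in Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many systems are controlled only until a critical event occurs, such as the failure of a machine or the ruin of an insurer. Rewards and costs are then accumulated up to the *first passage time* into a target set. If the expected cost must stay within a budget, an optimal controller may have to randomize, and one wants to know how little randomization suffices.

This paper concerns the answer given by Huang and Guo [11, Theorem 11.2.1] for semi-Markov decision processes (SMDPs) with countably many states and one constraint. Their reward and cost rates may be unbounded, and their discount rate depends on the state and the action and may vanish. They assume non-explosion, weighted growth and contraction, compactness-continuity, and a Slater condition. They show that some optimal policy is randomized stationary and randomizes in at most one state, between two actions. We give a short, self-contained proof of this theorem, in which the Slater condition is replaced by mere feasibility.

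Earlier proofs of such results follow two main routes. The Lagrange multiplier route of Beutler and Ross [2, 3] and Sennott [16] is the one taken in [9, 11]. It studies how optimal policies vary with the multiplier, locates a critical multiplier, takes limits from both sides, and then distinguishes several cases; in [11] this requires eight lemmas. The convex analytic route [1, 4, 5, 7, 13] works with a generally infinite-dimensional convex set of occupation measures. It identifies the extreme points of this set and then decomposes or perturbs an optimal measure. A recent and general version is due to López-Caro, Jonsson, and Calvo-Fullana [12].

Two works are closest to ours. Feinberg and Shwartz [8] treat discounted models with rewards bounded above and several constraints, assuming feasibility rather than a Slater condition. From them we take the idea of relating supporting hyperplanes of the set of performance vectors to conserving actions. Feinberg and Piunovskiy [6] study atomless models, where they combine such a reduction of dimension with continuous paths between two deterministic policies. Our path is a counterpart of theirs for countable state spaces, and it is also a continuous form of the state-by-state switching in [11, 16]. Our contribution is to show that, for one constraint, these ideas give a complete proof without the machinery of either route.

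The argument takes place in the plane. The cost-reward pairs of the deterministic stationary policies have a compact convex hull, which contains the pair of every policy. The best feasible point of this hull lies on a supporting line, between the pairs of two such policies. We deform one policy into the other, one state at a time, so that the pair stays on the line. It must then pass through the best point. We use no limits of multipliers, no case distinctions, and no compactness, convexity, or extreme points of sets of occupation measures. Beyond basic measure theory and topology, the tools are Banach's fixed point theorem and elementary planar convexity.

Section 2 describes the model and states the theorem. Section 3 proves three lemmas, and Sect. 4 deduces the theorem from them.

## 2 The Control Model

As in [11], the data are

$$\{E,\ B,\ (A(i)\subset A,\ i\in E),\ Q(\cdot,\cdot\mid i,a),\ r(i,a),\ c(i,a),\ \alpha(i,a),\ \gamma\}.$$

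The state space $E$ is countable, and the target set $B\subset E$ has a nonempty complement $S:=B^c$. Each action set $A(i)$ is a nonempty Borel subset of a Borel space $A$. When $a\in A(i)$ is used in state $i$, the sojourn time and the next state have the joint law $Q(\mathrm dt,j\mid i,a)$, a stochastic kernel on $(0,\infty)\times E$. We write $Q(t,E\mid i,a)$ for the probability that the sojourn time is at most $t$. The reward rate $r$, the cost rate $c$, and the discount rate $\alpha\ge0$ are measurable real functions, and $\gamma$ is a real number.

A *policy* chooses the $n$th action $A_n\in A(J_n)$ according to a stochastic kernel given the history $(T_0,J_0,A_0,\dots,T_n,J_n)$. Here $T_n$ is the $n$th decision epoch and $J_n$ is the state at that epoch. Let $\Pi$ be the set of all policies. Let $\Phi$ be the set of *randomized stationary* policies, which draw $A_n$ from a fixed kernel $\varphi(\cdot\mid J_n)$. Let $\mathbb F\subset\Phi$ be the set of (deterministic) *stationary* policies, for which $A_n=f(J_n)$.

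Fix an initial distribution $\mu$ and put $T_0=0$. Each $\pi\in\Pi$ determines a probability measure $\mathbb P^\pi_\mu$, with expectation $\mathbb E^\pi_\mu$. Writing $X_{n+1}:=T_{n+1}-T_n$, we have that

$$(X_{n+1},J_{n+1})\ \text{ has law }\ Q(\cdot,\cdot\mid J_n,A_n)\ \text{ given }\ (T_0,J_0,A_0,\dots,T_n,J_n,A_n).\tag{2.1}$$

**Assumption 2.1.** *$\mathbb P^\pi_\mu(T_n\to\infty)=1$ for every $\pi\in\Pi$.*

Put $Z(t):=J_n$ and $W(t):=A_n$ for $T_n\le t<T_{n+1}$, and let $\tau_B:=\inf\{t\ge0: Z(t)\in B\}$, with $\inf\emptyset=\infty$. The expected first passage reward is

$$V_r(\mu,\pi):=\mathbb E^\pi_\mu\left[\int_0^{\tau_B}\mathrm e^{-\int_0^t\alpha(Z(s),W(s))\,\mathrm ds}\,r(Z(t),W(t))\,\mathrm dt\right].\tag{2.2}$$

The expected first passage cost $V_c(\mu,\pi)$ is defined in the same way, with $c$ in place of $r$.

**Definition 2.1.** Let $U:=\{\pi\in\Pi: V_c(\mu,\pi)\le\gamma\}$. A member of $U$ that maximizes $V_r(\mu,\cdot)$ over $U$ is *constrained optimal*.

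The other conditions concern the one-step quantities

$$m(j\mid i,a):=\int_0^\infty \mathrm e^{-\alpha(i,a)t}Q(\mathrm dt,j\mid i,a),\qquad \widetilde r(i,a):=\int_0^\infty r(i,a)\,\mathrm e^{-\alpha(i,a)t}\bigl(1-Q(t,E\mid i,a)\bigr)\,\mathrm dt,$$

together with $\widetilde c$, which is obtained from $c$ as $\widetilde r$ is from $r$. For a function $u$ on $S$, we write

$$Gu(i,a):=\sum_{j\in S}m(j\mid i,a)u(j),\qquad \mu(u):=\sum_{i\in S}\mu(i)u(i).$$

**Assumption 2.2.** *For some $M>0$, some $\beta\in(0,1)$, and some function $w\ge1$ on $S$:*

*(a) $|\widetilde r(i,a)|\le Mw(i)$ and $|\widetilde c(i,a)|\le Mw(i)$ for all $i\in S$ and $a\in A(i)$;*

*(b) $Gw(i,a)\le\beta w(i)$ for all $i\in S$ and $a\in A(i)$;*

*(c) $\mu(w)<\infty$.*

**Assumption 2.3.** *For all $i,j\in S$, the set $A(i)$ is compact, and the functions $\widetilde r(i,\cdot)$, $\widetilde c(i,\cdot)$, $m(j\mid i,\cdot)$, and $Gw(i,\cdot)$ are continuous on it.*

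We can now state the theorem, in which $\delta_a$ denotes the Dirac measure at $a$.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold, and let $U\ne\emptyset$. Then there are a state $i^*\in B^c$, policies $f^1,f^2\in\mathbb F$ that agree at every state other than $i^*$, and a number $p\in[0,1]$ such that the randomized stationary policy*

$$\varphi^p(\cdot\mid i):=p\,\delta_{f^1(i)}+(1-p)\,\delta_{f^2(i)},\qquad i\in E,\tag{2.3}$$

*is constrained optimal.*

The proof is given in Sect. 4.

*Remark 2.1.* Our assumptions are Assumptions 11.2.1, 11.2.3, 11.2.4, and 11.2.5(a) of [11], the first being needed only for the given $\mu$. The remaining hypothesis there is the Slater condition 11.2.5(b), which requires $V_c(\mu,\pi)<\gamma$ for some $\pi$ and so implies $U\neq\emptyset$. Thus Theorem 2.1 contains [11, Theorem 11.2.1].

## 3 Technical Preliminaries

Assumptions 2.1–2.3 are in force from now on. Let $\mathbb B_w$ be the Banach space of real functions $u$ on $S$ with $\|u\|:=\sup_{S}|u|/w<\infty$. Let $\mathcal C$ be the vector space of real functions $b(i,a)$, for $i\in S$ and $a\in A(i)$, that are continuous in $a$ and bounded in absolute value by a constant multiple of $w(i)$. It contains $\widetilde r$ and $\widetilde c$.

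For $u\in\mathbb B_w$, put

$$Lu(i,a):=u(i)-Gu(i,a).$$

Then $Lu\in\mathcal C$. Indeed, $|Gu|\le\beta\|u\|w$. Moreover, the two functions $G(\|u\|w\pm u)$ are lower semicontinuous in $a$, being series of nonnegative continuous functions. Since $Gw$ is continuous, both $Gu$ and $-Gu$ are lower semicontinuous, so $Gu$ is continuous. (This is the standard argument of [10, Lemma 8.3.7].)

For $b\in\mathcal C$ and $\pi\in\Pi$, define

$$D_n:=\mathbb 1_{\{J_0,\dots,J_n\in S\}}\prod_{k=0}^{n-1}\mathrm e^{-\alpha(J_k,A_k)X_{k+1}},\qquad I(b,\pi):=\sum_{n=0}^\infty\mathbb E^\pi_\mu\bigl[D_n\,b(J_n,A_n)\bigr],$$

where a product containing $D_n$ is read as $0$ when $D_n=0$. For $\varphi\in\Phi$, we write $b(i,\varphi)$ and $m(j\mid i,\varphi)$ for the integrals of $b(i,\cdot)$ and $m(j\mid i,\cdot)$ against $\varphi(\cdot\mid i)$.

**Lemma 3.1.** *For $b\in\mathcal C$ and $\pi\in\Pi$, the series $I(b,\pi)$ converges absolutely and is linear in $b$. Moreover:*

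*(a) $I(Lu,\pi)=\mu(u)$ for every $u\in\mathbb B_w$.*

*(b) $V_r(\mu,\pi)=I(\widetilde r,\pi)$ and $V_c(\mu,\pi)=I(\widetilde c,\pi)$.*

*(c) For $\varphi\in\Phi$,*

$$I(b,\varphi)=\sum_{n=0}^\infty\sum_{i\in S}q_n^\varphi(i)\,b(i,\varphi),\tag{3.1}$$

*where, for $j\in S$,*

$$q^\varphi_0(j)=\mu(j),\qquad q^\varphi_{n+1}(j)=\sum_{i\in S}q^\varphi_n(i)\,m(j\mid i,\varphi).\tag{3.2}$$

*Proof.* By (2.1), every $u\ge0$ on $S$ satisfies

$$\mathbb E^\pi_\mu[D_{n+1}u(J_{n+1})]=\mathbb E^\pi_\mu[D_n\,Gu(J_n,A_n)].\tag{3.3}$$

Taking $u=w$ gives $\mathbb E^\pi_\mu[D_nw(J_n)]\le\beta^n\mu(w)$. This proves absolute convergence, hence linearity, and it extends (3.3) to all $u\in\mathbb B_w$.

(a) By (3.3), the $n$th term of $I(Lu,\pi)$ equals $\mathbb E^\pi_\mu[D_nu(J_n)]-\mathbb E^\pi_\mu[D_{n+1}u(J_{n+1})]$. These expectations tend to $0$, so the series telescopes to $\mu(u)$.

(b) By Assumption 2.1, $[0,\tau_B)$ is almost surely the union of those intervals $[T_n,T_{n+1})$ for which $J_0,\dots,J_n\in S$. Hence the integral in (2.2) equals

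$$\sum_{n=0}^\infty D_n\int_0^\infty r(J_n,A_n)\,\mathrm e^{-\alpha(J_n,A_n)t}\,\mathbb 1_{\{X_{n+1}>t\}}\,\mathrm dt.$$

By (2.1), the $n$th term has expectation $\mathbb E^\pi_\mu[D_n\widetilde r(J_n,A_n)]$. Fubini's theorem applies, because the same computation with $|r|$ gives a total of at most $M\mu(w)/(1-\beta)$. The proof for $c$ is identical.

(c) Put $q_n^\varphi(i):=\mathbb E^\varphi_\mu[D_n\mathbb 1_{\{J_n=i\}}]$. The history up to $J_n$ determines $D_n$, and given this history $A_n$ has law $\varphi(\cdot\mid J_n)$. This yields (3.1). Combined with (3.3) for $u=\mathbb 1_{\{j\}}$, it also yields (3.2). □

We write $\varphi_k\to\varphi$ in $\Phi$ if $\varphi_k(\cdot\mid i)\to\varphi(\cdot\mid i)$ weakly on $A(i)$ for every $i\in S$.

**Lemma 3.2.** *If $\varphi_k\to\varphi$, then $I(b,\varphi_k)\to I(b,\varphi)$ for every $b\in\mathcal C$.*

*Proof.* For $i,j\in S$, we have $m(j\mid i,\varphi_k)\to m(j\mid i,\varphi)$ and $b(i,\varphi_k)\to b(i,\varphi)$. Fatou's lemma in (3.2) and induction on $n$ give $\liminf_k q_n^{\varphi_k}(i)\ge q_n^\varphi(i)$. Fatou's lemma in (3.1) then gives

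$$\liminf_{k\to\infty}I(b,\varphi_k)\ge I(b,\varphi)\qquad\text{whenever } b\ge0.\tag{3.4}$$

Now let $b\in\mathcal C$ be arbitrary. Since $Lw\ge(1-\beta)w$, there is a constant $N$ such that both functions $N\,Lw\pm b$ are nonnegative. By Lemma 3.1(a),

$$I(N\,Lw\pm b,\cdot)=N\mu(w)\pm I(b,\cdot).$$

Applying (3.4) with each sign proves the claim. □

*Remark 3.1.* Using Fatou's lemma with both signs is a classical device [14]. It applies directly here because the majorant $Lw$ has the same total under every policy.

The last lemma is the usual optimality equation argument, with an addition that takes care of unvisited states.

**Lemma 3.3.** *Let $b\in\mathcal C$ and $v:=\sup_{\pi\in\Pi}I(b,\pi)$. There is a nonnegative $\Delta\in\mathcal C$ with the following properties, where $\varphi\in\Phi$ is called conserving if $\Delta(i,\varphi)=0$ for all $i\in S$.*

*(a) Some policy in $\mathbb F$ is conserving, and $I(b,\varphi)=v$ for every conserving $\varphi\in\Phi$.*

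*(b) If $f\in\mathbb F$ and $I(b,f)=v$, then some conserving $f'\in\mathbb F$ has the same expected reward and the same expected cost as $f$.*

*Proof.* By Assumption 2.2(b), the operator

$$Hu(i):=\max_{a\in A(i)}\,[\,b(i,a)+Gu(i,a)\,]$$

maps $\mathbb B_w$ into itself and satisfies $\|Hu-Hu'\|\le\beta\|u-u'\|$. The maximum is attained by continuity and compactness. Let $u$ be the fixed point of $H$, and put $\Delta:=Lu-b$. Then $\Delta\ge0$, and $\Delta(i,\cdot)$ has a zero for every $i\in S$. By Lemma 3.1(a),

$$I(b,\pi)=\mu(u)-I(\Delta,\pi)\le\mu(u)\qquad\text{for all }\pi\in\Pi.\tag{3.5}$$

(a) Choosing a zero of $\Delta(i,\cdot)$ for each $i\in S$ gives a conserving policy in $\mathbb F$. By (3.1), every conserving $\varphi$ has $I(\Delta,\varphi)=0$, so $I(b,\varphi)=\mu(u)=v$.

(b) Call $i\in S$ *visited* if $q_n^f(i)>0$ for some $n$. By (3.5), $I(\Delta,f)=0$, so (3.1) shows that $\Delta(i,f(i))=0$ at every visited state. At each unvisited $i\in S$, replace $f(i)$ by a zero of $\Delta(i,\cdot)$. The resulting policy $f'$ is conserving. Since $f'(i)=f(i)$ whenever $q_n^f(i)>0$, induction in (3.2) gives $q_n^{f'}=q_n^f$ for all $n$. For the same reason, (3.1) gives $I(\widetilde r,f')=I(\widetilde r,f)$ and $I(\widetilde c,f')=I(\widetilde c,f)$. □

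## 4 Proof of Theorem 2.1

We use three elementary facts about $\mathbb R^2$ [15, Sects. 11 and 17]. The convex hull of a compact set is compact. A compact convex set is the intersection of the closed half-planes that contain it. Each of its boundary points lies on a supporting line. The boundary is taken in $\mathbb R^2$, so segments and single points need no separate treatment.

*Proof of Theorem 2.1.* Put

$$V(\pi):=\bigl(V_c(\mu,\pi),\,V_r(\mu,\pi)\bigr)\in\mathbb R^2,\qquad \Gamma:=\operatorname{conv}V(\mathbb F).$$

For $\theta\in\mathbb R^2$, let $b_\theta:=\theta_1\widetilde c+\theta_2\widetilde r$. By Lemma 3.1(b), $\theta\cdot V(\pi)=I(b_\theta,\pi)$.

*Step 1: The best feasible point.* Since $S$ is countable and $A(i)$ is compact for $i\in S$, every sequence in $\mathbb F$ has a subsequence that converges at each state of $S$. By Lemma 3.2, $V(\mathbb F)$ is therefore compact, and so is $\Gamma$. By Lemma 3.3(a), each function $\theta\cdot V(\cdot)$ attains its supremum over $\Pi$ in $\mathbb F$. Thus every closed half-plane containing $\Gamma$ contains $V(\Pi)$, and hence $V(\Pi)\subset\Gamma$.

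As $U\neq\emptyset$, the compact set $\{y\in\Gamma:y_1\le\gamma\}$ is nonempty. Let $y^*$ be a point of this set with the largest second coordinate. Every policy $\pi$ with $V(\pi)=y^*$ is constrained optimal, so it suffices to find one of the form (2.3).

*Step 2: A supporting line.* For $\varepsilon>0$ we have $y^*+(0,\varepsilon)\notin\Gamma$, so $y^*$ is a boundary point of $\Gamma$. Choose $\theta\ne0$ such that

$$\theta\cdot y^*=\max_{y\in\Gamma}\theta\cdot y=\sup_{\pi\in\Pi}I(b_\theta,\pi)=:v,$$

and let $\ell$ be the line $\{y:\theta\cdot y=v\}$. Write $y^*$ as a convex combination, with positive weights, of finitely many points of $V(\mathbb F)$. Each of them satisfies $\theta\cdot y\le v$, so each lies on $\ell$. Taking the two outermost ones, which may coincide, we obtain $f,g\in\mathbb F$ with

$$y^*\in[V(f),V(g)]\subset\ell.\tag{4.1}$$

Apply Lemma 3.3 to $b_\theta$. By part (b), we may take $f$ and $g$ to be conserving.

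*Step 3: Moving along the line.* List the states of $S$ as a finite or infinite sequence $i_1,i_2,\dots$. For $t\in[0,1]$, put

$$p_n(t):=\min\{1,\max\{0,\,2^nt-1\}\},\qquad \varphi_t(\cdot\mid i_n):=p_n(t)\,\delta_{g(i_n)}+\bigl(1-p_n(t)\bigr)\,\delta_{f(i_n)},$$

and let $\varphi_t$ follow $f$ on $B$. Each $\varphi_t$ is conserving, because $f$ and $g$ are. Hence $V(\varphi_t)\in\ell$ by Lemma 3.3(a). Each $p_n$ is continuous, so $t\mapsto V(\varphi_t)$ is continuous by Lemma 3.2. On $S$ we have $\varphi_0=f$ and $\varphi_1=g$, so (3.1) gives $V(\varphi_0)=V(f)$ and $V(\varphi_1)=V(g)$. By (4.1) and the intermediate value theorem on $\ell$, there is a $t$ with $V(\varphi_t)=y^*$.

Finally, $0<p_n(t)<1$ holds only when $2^{-n}<t<2^{1-n}$, and thus for at most one $n$. Choose a state $i^*=i_n$ such that $p_k(t)\in\{0,1\}$ for all other states $i_k$, and put $p:=p_n(t)$. At each state other than $i^*$, let $f^1$ and $f^2$ both take the single action used by $\varphi_t$. Set $f^1(i^*):=g(i^*)$ and $f^2(i^*):=f(i^*)$. Then $\varphi_t$ is the policy (2.3). □

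*Remark 4.1.* (a) The Slater condition is unnecessary because $\ell$ may be vertical. In that situation a Lagrange multiplier need not exist. For example, take $E=\{0,1\}$, $B=\{0\}$, $\mu=\delta_1$, $A(1)=[0,1]$, $\alpha\equiv0$, and $\gamma=0$. Let every sojourn last one unit of time and end with a jump to $0$, and let $r(1,a)=a$ and $c(1,a)=a^2$. Theorem 2.1 applies, and every feasible policy has zero cost and zero reward. However, $\max_{a\in[0,1]}(a-\lambda a^2)>0$ for every $\lambda\ge0$, so no feasible policy maximizes $V_r-\lambda V_c$.

(b) Steps 2 and 3 use the fact that there is only one constraint, so that a supporting hyperplane is a line. We make no claim about several constraints, for which see [7, 8, 12].
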